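# Mixed equilibrium problems and global optimization problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixed equilibrium problem; Global optimization; Hybrid iterative scheme; Nonexpansive mapping; Simulated annealing

**Abstract.** We minimize a possibly nonconvex function over the common solutions of a mixed equilibrium problem and infinitely many nonexpansive fixed point problems in a separable Hilbert space. To the hybrid algorithm of Yao, Noor, Zainab and Liou we add Gaussian noise of temperature about $c/\log t$, where $t$ is the sum of the step sizes. The distance from the iterates to the global minimizers tends to zero in probability if $c$ exceeds the depth of the deepest non-optimal well of the objective on the feasible set. It does not if $c$ is smaller than this depth. No error bound or constraint qualification is needed. We assume that the equilibrium resolvent is firmly nonexpansive and that the noise acts on a sufficiently large finite-dimensional subspace. The objective must have a Lipschitz dissipative gradient and be strongly convex up to a compact term, the latter being automatic in finite dimension. Its stationary set must have finitely many rectifiably connected components, which we show to be the case for almost every anchor point.

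## 1. Introduction

The equilibrium problem of Blum and Oettli [2] gives a common format to variational inequalities, saddle point problems and Nash games. Such a problem often has many solutions. One then wants the best of them according to a second criterion, possibly under further constraints. For a strongly convex criterion this is achieved by hybrid methods, which combine a fixed point step with a short descent step; see [3–6]. Yao, Noor, Zainab and Liou [1] proposed such a method for the following problem.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, let $\varphi:C\to\mathbb R$, and let $\Theta:C\times C\to\mathbb R$ vanish on the diagonal. Denote by $\Omega$ the set of points $x\in C$ that solve

$$\text{MEP:}\qquad \Theta(x,y)+\varphi(y)-\varphi(x)\ge0\quad\text{for all }y\in C .$$

Let $T_1,T_2,\dots$ be nonexpansive mappings of $H$ with fixed point sets $F(T_i)$, and put $\Gamma=\Omega\cap\bigcap_iF(T_i)$. The problem is

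$$\text{OP1:}\qquad \min_{x\in\Gamma}g(x),\qquad g(x)=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).$$

Here $A$ is bounded and self-adjoint, $u\in H$ is the *anchor*, and $h'=\gamma f$ with $f$ Lipschitz. Every function with a Lipschitz gradient can be written in this form.

The proof in [1] rests on a contraction estimate. This estimate is available when $\gamma f$ is dominated by $I+\mu A$, and then $g$ is strongly convex. For larger $\gamma$ the iteration can stay forever at a point that is not optimal. Nonconvex objectives arise naturally: finding the worst equilibrium of a monotone game for a convex social cost is a concave minimization over $\Omega$.

The results we know for nonconvex objectives over such sets concern stationary points. Iiduka [7] works under hypotheses on the generated sequence, Samadi and Yousefian [8] assume weak sharpness of the constraint, and Cao et al. [9] obtain approximate stationarity for simple bilevel problems.

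Global minimizers can be reached by simulated annealing; see [10,11] for diffusions, [12,13] for recursive algorithms and [14] for semilinear equations in Hilbert space. The sharp cooling constant was found by Hajek [15] for finite chains, and in [16,17] for diffusions. In these works the feasible set is the whole space or is given explicitly. The closest result we know with an implicit constraint is that of Swenson, Kar, Poor and Moura [18], where the feasible set is a consensus subspace enforced by linear averaging.

Problem OP1 is different in three respects. The projection onto $\Gamma$ is not available. The constraint operators need not be of gradient type, so there is no Gibbs measure to work with. Finally, the iterates may approach $\Gamma$ arbitrarily slowly.

We prove that the classical threshold nevertheless survives. Under conditions (G1)–(G3) below, with a firmly nonexpansive resolvent and noise in sufficiently many directions, the annealed algorithm of [1] solves OP1 globally above Hajek's constant for $g$ on $\Gamma$ and fails below it (Theorem 3.1). Thus the threshold does not depend on the operators that describe $\Gamma$. In finite dimension, a single cooling schedule works for every objective with a Lipschitz dissipative gradient and almost every anchor (Corollary 3.1).

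Several ingredients are borrowed. The quasi-potential and the reduction to finitely many states are due to Freidlin and Wentzell [19], and the use of successive time scales goes back to [15,17,19,20]. The conversion of noise into a control follows Dupuis and Ellis [21]. Feedback on finitely many modes is familiar from asymptotic coupling [22]. The main new step is Step 2 of the proof. It shows, with no regularity assumption on the constraints, that controlled orbits of the hybrid scheme are shadowed by controlled paths of the projected gradient flow on $\Gamma$.

## 2. Preliminaries

Throughout, $H$ is separable with a fixed orthonormal basis. Let $H_m$ be the span of the first $m$ basis vectors, with $H_m=H$ if $m\ge\dim H$, and let $P_m$ be the orthogonal projection onto $H_m$. The letter $M$ denotes constants that may change from line to line.

For $r>0$ and a differentiable strongly convex function $K$, the auxiliary problem of [1,4] defines $S_rx$ as the point $y\in C$ such that

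$$\Theta(y,z)+\varphi(z)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),z-y\rangle\ge0\quad\text{for all }z\in C.$$

As in [1], we assume that $S_r$ is well defined and firmly nonexpansive on $H$, with $F(S_r)=\Omega$. By [3], this holds for $K=\frac12\|\cdot\|^2$ if $\Theta$ is monotone and upper semicontinuous in its first variable, and $\varphi$ and each $\Theta(x,\cdot)$ are convex and lower semicontinuous. We also assume that the closed convex set $\Gamma$ is nonempty.

Let $N_\Gamma$ be the normal cone of $\Gamma$, and let

$$\Sigma=\{x\in\Gamma:\ 0\in g'(x)+N_\Gamma(x)\}$$

be the stationary set. Write $g^*=\inf_\Gamma g$, and let $\Gamma^*\subset\Sigma$ be the solution set of OP1. We use the following conditions.

**(G1)** There are $\sigma>0$ and a compact linear operator $B$ such that, for all $x,y\in H$,
$$\langle g'(x)-g'(y),x-y\rangle\ge2\sigma\|x-y\|^2-\|B(x-y)\|^2 .$$

**(G2)** The gradient is dissipative: $\liminf_{\|x\|\to\infty}\langle g'(x),x\rangle/\|x\|^2>0$.

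**(G3)** $\Sigma$ is the union of disjoint nonempty compact sets $\Sigma_1,\dots,\Sigma_N$, and any two points of $\Sigma_i$ are joined by a rectifiable curve in $\Sigma_i$.

Conditions (G1) and (G2) do not depend on $u$, and (G1) is automatic in finite dimension. Both hold, for example, for $\frac12\int|\nabla x|^2+\int w(x)$ on $H_0^1$ of a bounded domain, when $w'$ and $w''$ are bounded.

Since $\|B(I-P_m)\|\to0$, condition (G1) gives $m_1$ and $\nu>0$ such that, with $Q=P_{m_1}$,

$$\langle g'(x)-g'(y),x-y\rangle\ge\sigma\|x-y\|^2-\nu\|Q(x-y)\|^2. \tag{1}$$

We assume (G1) and (G2) in the rest of this section.

**Lemma 2.1.** *The sets $\Sigma$ and $\Gamma^*$ are nonempty and compact. For every $\varepsilon>0$:*

(i) *$\chi(x)=\operatorname{dist}(0,g'(x)+N_\Gamma(x))$ is bounded away from $0$ on $\{x\in\Gamma:\operatorname{dist}(x,\Sigma)\ge\varepsilon\}$;*

(ii) *$g-g^*$ is bounded away from $0$ on $\{x\in\Gamma:\operatorname{dist}(x,\Gamma^*)\ge\varepsilon\}$.*

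**Proof.** Let $y_k\in\Gamma$ and $\chi(y_k)\to0$. For $p\in\Gamma$ we have $\langle g'(y_k),y_k-p\rangle\le\chi(y_k)\|y_k-p\|$. By (G2), $\{y_k\}$ is bounded, so a subsequence converges weakly to some $y\in\Gamma$. Taking $p=y$ and using (1), we see that the convergence is strong. Passing to the limit for arbitrary $p$ gives $y\in\Sigma$. This proves (i) and the compactness of $\Sigma$.

By (G2), $g$ is coercive, so any minimizing sequence has a subsequence $y_k\rightharpoonup y\in\Gamma$. By (1),
$$g(y_k)\ge g(y)+\langle g'(y),y_k-y\rangle+\tfrac\sigma2\|y_k-y\|^2-\tfrac\nu2\|Q(y_k-y)\|^2 .$$
Hence $y\in\Gamma^*$ and $y_k\to y$. The remaining assertions follow. $\square$

The next lemma gives the meaning of "almost every anchor". For related genericity results, see [23].

**Lemma 2.2.** *Let $u_0\in H$ and $m\ge m_1$. For Lebesgue almost every $v\in H_m$, problem OP1 with $u=u_0+v$ has finitely many stationary points and exactly one solution. In particular, it satisfies (G3).*

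**Proof.** Let $g_0$ be the objective for $u_0$. Then $g=g_0-\langle v,\cdot\rangle$ up to a constant. For $w\in H_m$, let $G(w)$ minimize the $\sigma$-strongly convex function $g_0+\frac\nu2\|P_m\cdot\|^2-\langle w,\cdot\rangle$ over $\Gamma$. The map $G$ is Lipschitz, and $x\in\Sigma$ if and only if $x=G(v+\nu P_mx)$.

Thus $x\mapsto v+\nu P_mx$ maps $\Sigma$ injectively into a bounded part of the fibre over $v$ of the Lipschitz map $I-\nu P_mG$ of $H_m$. By the area formula [24], almost every fibre of this map meets every ball in a finite set. So $\Sigma$ is finite for almost every $v$.

The finite concave function $v\mapsto\min_\Gamma(g_0-\langle v,\cdot\rangle)$ is differentiable almost everywhere. At a point of differentiability all minimizers $x$ have the same $P_mx$, and hence they coincide. $\square$

**Lemma 2.3.** (See [25, Chapter III].) *Let $G:H\to H$ be Lipschitz, $y\in\Gamma$ and $v\in L^2(0,T;H)$. There is a unique $\eta\in W^{1,2}(0,T;H)$ with values in $\Gamma$ such that $\eta(0)=y$ and $v-\dot\eta-G(\eta)\in N_\Gamma(\eta)$ almost everywhere. The map $v\mapsto\eta$ is continuous into $C([0,T];H)$.*

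When $G=g'$, we call $\eta$ a *path driven by $v$*, with *cost* $\frac14\int_0^T\|v\|^2$. For $x,y\in\Gamma$, let $V(x,y)$ be the infimum of the costs of paths from $x$ to $y$, of any duration.

**Lemma 2.4.**

(i) *Along a path of cost $R$, one has $g(\eta(s))\le g(\eta(0))+R$.*

(ii) *$V$ satisfies the triangle inequality and is Lipschitz on bounded sets. Moreover, $g(x)+V(x,y)=g(y)+V(y,x)$.*

(iii) *Fix $y\in\Gamma$ and $R,\varepsilon>0$. For paths on $[0,T]$ from $y$ of cost at most $R$, the number of integers $l\in[0,T]$ with $\operatorname{dist}(\eta(l),\Sigma)\ge\varepsilon$ is bounded independently of $T$ and of the path.*

**Proof.** At an interior time where $\eta$ is differentiable, $\dot\eta$ is orthogonal to $N_\Gamma(\eta)$. Hence
$$\tfrac{d}{ds}g(\eta)=\langle v,\dot\eta\rangle-\|\dot\eta\|^2\le\tfrac14\|v\|^2, \tag{2}$$
which gives (i).

Concatenation gives the triangle inequality. Traversing a segment at unit speed with $v=\dot\eta+g'(\eta)$ gives $V(x,y)\le M\|x-y\|$ on bounded sets, and hence the Lipschitz property. The time reversal of $\eta$ is driven by the reversal of $v-2\dot\eta$. By (2), $\|v-2\dot\eta\|^2=\|v\|^2-4\frac d{ds}g(\eta)$. This proves (ii).

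Also by (2),
$$\int_0^T\big(\|\dot\eta\|^2+\|v-\dot\eta\|^2\big)\le4R+2(g(y)-g^*),$$
and $\chi(\eta)\le\|v-\dot\eta\|$. Suppose that $l\le T-1$ and $\operatorname{dist}(\eta(l),\Sigma)\ge\varepsilon$. On $[l,l+1]$ the path either moves by $\varepsilon/2$ or stays at distance at least $\varepsilon/2$ from $\Sigma$. By Lemma 2.1, in both cases this interval contributes a fixed positive amount to the integral. This proves (iii). $\square$

Following Hajek [15], define the *critical depth*

$$d^*=\sup_{x\in\Sigma}\ \inf_\eta\ \max_{0\le s\le1}\big(g(\eta(s))-g(x)\big),$$

where $\eta$ ranges over continuous curves in $\Gamma$ from $x$ to $\Gamma^*$. It is finite and depends only on the restriction of $g$ to $\Gamma$.

Assume (G3). A Lipschitz curve in $\Sigma_i$ is a path driven by $v=\dot\eta$, and its cost tends to $0$ as it is slowed down. Hence $V=0$ on $\Sigma_i\times\Sigma_i$, and $g$ has a constant value $g_i$ on $\Sigma_i$. The numbers $V(x,\Sigma_i)$ and $V_{ij}=V(\Sigma_i,\Sigma_j)$ are therefore unambiguous, and
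$$\Lambda_{ij}=g_i+V_{ij}=\Lambda_{ji}.$$
Call $i$ *optimal* if $g_i=g^*$. For a nonempty set $J\subset\{1,\dots,N\}$, put
$$g_J=\min_{i\in J}g_i,\qquad\Lambda(J)=\min_{i\in J,\ j\notin J}\Lambda_{ij},\qquad d(J)=\Lambda(J)-g_J\ge0,$$
with $\min\emptyset=\infty$.

**Lemma 2.5.** *Assume (G3).*

(i) *If $J$ contains no optimal index, then $d(J)\le d^*$.*

(ii) *If $d^*>0$, there are a set $J_0$ with no optimal index and an element $i_0\in J_0$ such that, with $\Lambda^*=g_{i_0}+d^*$, one has $\Lambda(J_0)\ge\Lambda^*$, and $\Lambda(J)<\Lambda^*$ for every nonempty $J\subset J_0\setminus\{i_0\}$.*

**Proof.** (i) Lemma 2.4(ii) and (iii), applied with $v=0$, give $\min_iV(x,\Sigma_i)=0$ for every $x\in\Gamma$. So $\Gamma$ is covered by the two closed sets on which $\min_{i\in J}V(\cdot,\Sigma_i)$ and $\min_{j\notin J}V(\cdot,\Sigma_j)$ respectively vanish.

For $\varepsilon>0$, some curve in $\Gamma\cap\{g\le g_J+d^*+\varepsilon\}$ joins $\bigcup_{i\in J}\Sigma_i$ to $\Gamma^*$. By connectedness, it contains a point $x$ with $V(x,\Sigma_i)=V(x,\Sigma_j)=0$ for some $i\in J$ and $j\notin J$. Then
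$$\Lambda_{ij}\le g_i+V(\Sigma_i,x)=g(x)\le g_J+d^*+\varepsilon .$$

(ii) The infimum in the definition of $d^*$ is constant on each $\Sigma_i$. Choose $i_0$ for which it equals $d^*$. Let $J_0$ be the component of $i_0$ in the graph whose edges are the pairs with $\Lambda_{ij}<\Lambda^*$. By Lemma 2.4(i), every $\Sigma_j$ with $j\in J_0$ is joined to $\Sigma_{i_0}$ by a curve on which $g<\Lambda^*$. So $j$ is not optimal. The other assertions follow from the definition of a component. $\square$

We write $\operatorname{Ent}(\tilde{\mathbb P}\mid\mathbb P)$ for relative entropy.

**Lemma 2.6.** (See [21].)

(i) *For two laws of a finite sequence of random vectors, $\operatorname{Ent}(\tilde{\mathbb P}\mid\mathbb P)$ is the sum of the $\tilde{\mathbb P}$-expected relative entropies of the successive conditional laws.*

(ii) *If $Z$ is nonnegative or $\tilde{\mathbb P}$-integrable, then $\tilde{\mathbb E}Z\le\operatorname{Ent}(\tilde{\mathbb P}\mid\mathbb P)+\log\mathbb Ee^Z$. In particular, for every event $E$,*
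$$\tilde{\mathbb P}(E)\log(1/\mathbb P(E))\le\operatorname{Ent}(\tilde{\mathbb P}\mid\mathbb P)+\log2 .$$

## 3. Annealed iterative scheme and strong convergence

Let $0<\lambda_i\le\bar\lambda<1$. The $W$-mapping is $W_n=U_{n,1}$, where
$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1).$$
It is nonexpansive and fixes the points of $\Gamma$. Put $\rho_n(x)=\|x-W_nS_rx\|$.

**Lemma 3.1.** *If $n_k\to\infty$, $z_k\rightharpoonup z$ and $\rho_{n_k}(z_k)\to0$, then $z\in\Gamma$.*

**Proof.** Let $p\in\Gamma$. Since $\|W_{n+1}x-W_nx\|\le2\bar\lambda^{n+1}\|x-p\|$, the mappings $W_n$ converge uniformly on bounded sets to a nonexpansive mapping $W$. By [26], $F(W)=\bigcap_iF(T_i)$. The demiclosedness principle [27] gives $z=WS_rz$. Then
$$\|z-p\|^2\le\|S_rz-p\|^2\le\|z-p\|^2-\|z-S_rz\|^2,$$
so $z=S_rz=Wz$. $\square$

**Algorithm 3.1.** Let $\alpha_n,\beta_n\in(0,1)$, and put $t_1=1$ and $t_{n+1}=t_n+\alpha_n$. Let $\tau:[1,\infty)\to(0,\infty)$ and $\tau_n=\tau(t_n)$. Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $H_m$. Starting from $x_1\in H$, put

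$$\begin{aligned}y_n&=S_rx_n,\\ x_{n+1}&=\alpha_n(u+\gamma f(x_n))+\beta_nx_n+\big((1-\beta_n)I-\alpha_n(I+\mu A)\big)W_ny_n+\sqrt{2\alpha_n\tau_n}\,\xi_n .\end{aligned}\tag{3}$$

Without the last term, this is the algorithm of [1].

**Theorem 3.1.** *Let $H$ be a separable real Hilbert space. Assume that:*

(i) *the $T_i$ are nonexpansive, $S_r$ is firmly nonexpansive on $H$ with $F(S_r)=\Omega$, and $\Gamma\ne\emptyset$;*

(ii) *$f$ is Lipschitz and $g$ satisfies (G1)–(G3);*

(iii) *$\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $0<\liminf\beta_n\le\limsup\beta_n<1$;*

(iv) *$\tau$ is nonincreasing and of class $C^1$, with $\tau(t)\to0$ and $t\tau'(t)/\tau(t)\to0$.*

*Let $c>0$ and $\theta\in(0,1)$. There is an integer $m_0$, depending only on $g$, $\Gamma$, $c$, $\theta$ and the basis, such that the following hold for all $m\ge m_0$ and all $x_1\in H$.*

(a) *If $\liminf_{t\to\infty}\tau(t)\log t\ge c>d^*$, then $\operatorname{dist}(x_n,\Gamma^*)\to0$ in probability. More precisely, for every $\varepsilon>0$,*
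$$\limsup_{n\to\infty}\tau_n\log\mathbb P\big(\operatorname{dist}(x_n,\Gamma^*)\ge\varepsilon\big)<0,\tag{4}$$
$$\limsup_{n\to\infty}\tau_n\log\mathbb P\big(g(x_n)\ge g^*+\varepsilon\big)\le-\theta\varepsilon,\tag{5}$$
$$\lim_{n\to\infty}\tau_n\log\mathbb P\big(\operatorname{dist}(x_n,\Gamma)\ge\varepsilon\big)=-\infty.\tag{6}$$

(b) *If, in addition to the hypothesis of (a), $\Gamma^*=\{x^*\}$ and $\tau(t)\log\log t\to0$, then $\sum_{k\le n}\alpha_kx_k/\sum_{k\le n}\alpha_k$ converges strongly to $x^*$ almost surely.*

(c) *If $\limsup_{t\to\infty}\tau(t)\log t\le c<d^*$, then $\operatorname{dist}(x_n,\Gamma^*)$ does not tend to $0$ in probability.*

*If $H$ is finite-dimensional, one may take $m=\dim H$, and (5) then holds with $\theta=1$.*

**Proof.** The proof has seven steps. Subtracting a constant from $g$, we may suppose that $g^*=0$.

Let $n(t)$ be the index with $t_{n(t)}\le t<t_{n(t)+1}$, and put $X(t)=x_{n(t)}$. Let $\mathbb P_{t,x}$ be the law of (3) started from $x_{n(t)}=x$. By (iv), $\tau(s)/\tau(t)\to1$ uniformly for $s\in[t/3,3t]$ as $t\to\infty$. We use this without further comment.

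**Step 1.** *A one-step inequality and a moment bound.*

Put $\bar A=I+\mu A$. Then (3) reads $x_{n+1}=\Phi_n(x_n)+\sqrt{2\alpha_n\tau_n}\,\xi_n$, where
$$\Phi_n(x)=\beta_nx+(1-\beta_n)W_nS_rx-\alpha_n\big(g'(x)+\bar A(W_nS_rx-x)\big).$$
The map $\Phi_n$ is $(1+L\alpha_n)$-Lipschitz for a fixed $L$, and $\Phi_n(p)=p-\alpha_ng'(p)$ for $p\in\Gamma$.

Let $2\kappa=\inf_n\beta_n(1-\beta_n)>0$. We claim that, for $x,v\in H$ and $p\in\Gamma$,
$$\|\Phi_n(x)+\alpha_nv-p\|^2\le\|x-p\|^2-\kappa\rho_n(x)^2+2\alpha_n\langle v-g'(x),x-p\rangle+M\alpha_n^2Z^2,\tag{7}$$
where $Z=1+\|x\|+\|p\|+\|v\|$.

Indeed, write $\Phi_n(x)+\alpha_nv=x'+\alpha_ne$ with $x'=\beta_nx+(1-\beta_n)W_nS_rx$. Then
$$\|x'-p\|^2\le\|x-p\|^2-2\kappa\rho_n(x)^2,\qquad\|x'-x\|\le\rho_n(x)\le2\|x-p\|.$$
Hence $\|e\|\le MZ$ and $\langle e,x'-p\rangle\le\langle v-g'(x),x-p\rangle+M\rho_n(x)Z$. Expanding the square and applying Young's inequality gives (7).

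Fix $p\in\Gamma$. By (7), (G2) and (iv), there are $a>0$ and $n_0$ such that, for $n\ge n_0$, we have $3a\alpha_n\le1$, $\tau_n/\tau_{n+1}\le1+a\alpha_n$ and
$$\|\Phi_n(x)-p\|^2\le(1-3a\alpha_n)\|x-p\|^2+M\alpha_n .$$
Let $E_n=\exp(\theta_0\|x_n-p\|^2/\tau_n)$. Since $x_{n_0}$ is a Lipschitz function of finitely many Gaussian vectors, we can choose $\theta_0\in(0,a/8]$ with $\mathbb EE_{n_0}<\infty$.

For $0\le 2\lambda s^2<1$, Gaussian integration gives
$$\mathbb Ee^{\lambda\|y+s\xi_n\|^2}\le(1-2\lambda s^2)^{-m/2}\exp\frac{\lambda\|y\|^2}{1-2\lambda s^2}.$$
Take $\lambda=\theta_0/\tau_{n+1}$ and $s^2=2\alpha_n\tau_n$, so that $2\lambda s^2\le a\alpha_n$. Since $(1+a\alpha_n)(1-3a\alpha_n)\le(1-a\alpha_n)^2$, we obtain
$$\mathbb E(E_{n+1}\mid x_n)\le E_n^{1-a\alpha_n}e^{M\alpha_n/\tau_n}.$$
Jensen's inequality and induction give $\log\mathbb EE_n\le M/\tau_n$. Consequently, for $n\ge n_0$ and all $\varrho>0$,
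$$\mathbb P(\|x_n-p\|>\varrho)\le e^{-(\theta_0\varrho^2-M)/\tau_n},\qquad\mathbb E\|x_n-p\|^2\le M.\tag{8}$$

**Step 2.** *Controlled orbits are shadowed by paths in $\Gamma$.*

A *controlled orbit* of duration $T$ from $(t,x)$ is a sequence
$$z_{n(t)}=x,\qquad z_{n+1}=\Phi_n(z_n)+\alpha_nv_n,\quad v_n\in H_m,\quad n(t)\le n<n(t+T).$$
Its *cost* is $\frac14\sum\alpha_n\|v_n\|^2$. For $s\in[0,T]$, put $z(s)=z_{n(t+s)}$ and $v(s)=v_{n(t+s)}$, with $v_{n(t+T)}=0$.

Fix $T$ and $y\in\Gamma$. Let $z^k$ be controlled orbits from $(t^k,x^k)$, with $t^k\to\infty$, costs at most $R+o(1)$, and $\limsup\|x^k-y\|\le\varrho$. We show that, along a subsequence:

- $v^k\rightharpoonup v$ and $Qz^k\to q$ in $L^2(0,T;H)$, for some $v$ and $q$;
- there is a path $\eta$ from $y$, driven by $v+\nu(q-Q\eta)$, such that

$$\lim_k\|z^k(s)-\eta(s)\|\le\varrho e^{-\sigma s}\qquad\text{for every }s\in[0,T].\tag{9}$$

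It then follows that $\|q(s)-Q\eta(s)\|\le\varrho e^{-\sigma s}$ almost everywhere. With $M_0=\nu/\sqrt{8\sigma}$, this gives
$$\operatorname{cost}(\eta)\le(\sqrt R+M_0\varrho)^2.\tag{10}$$
Note that this bound does not depend on $T$.

The orbits are uniformly bounded, by the Lipschitz property of $\Phi_n$ and Gronwall's lemma. Fix $p\in\Gamma$. Summing (7) over $n(t^k+s)\le n<n(t^k+s')$ gives
$$\|z^k(s')-p\|^2+\kappa\sum_n\rho_n(z_n^k)^2\le\|z^k(s)-p\|^2+2\int_s^{s'}\langle v^k-g'(z^k),z^k-p\rangle+o(1),\tag{11}$$
uniformly for $0\le s\le s'\le T$. Here we used $\sum\alpha_n^2(1+\|v_n^k\|^2)\to0$, which also controls the incomplete steps at the two ends.

By (11), the sums $\sum_n\rho_n(z^k_n)^2$ are bounded. Since $\alpha_n\to0$, the step functions $s\mapsto\rho_{n(t^k+s)}(z^k(s))$ tend to $0$ in $L^2$. We pass to a subsequence along which they tend to $0$ almost everywhere and $v^k\rightharpoonup v$.

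Again by (11), the function $s\mapsto\|z^k(s)-p\|^2$ is, up to a uniform $o(1)$, the sum of a nonincreasing function and an indefinite integral. Both are uniformly bounded, and the integrals are equicontinuous. Apply the theorems of Helly and Arzelà–Ascoli for $p$ in a countable dense subset of $\Gamma$. Along a further subsequence,
$$\Psi(s,p)=\lim_k\|z^k(s)-p\|^2$$
then exists for all $s\in[0,T]$ and all $p\in\Gamma$.

For almost every $s$, Lemma 3.1 shows that all weak cluster points of $\{z^k(s)\}$ lie in $\Gamma$. By Opial's lemma [27], $z^k(s)\rightharpoonup w(s)\in\Gamma$ for these $s$, and
$$\Psi(s,p)-\Psi(s,p')=\|w(s)-p\|^2-\|w(s)-p'\|^2 .\tag{12}$$
Thus $P_mz^k\to P_mw$ and $Qz^k\to q:=Qw$ in $L^2$. Since $v^k$ takes values in $H_m$, we may insert (1) into (11) and pass to the limit:
$$\Psi(s',p)-\Psi(s,p)\le2\int_s^{s'}\Big(\langle v+\nu(q-Qp)-g'(p),w-p\rangle-\sigma\Psi(\cdot,p)\Big).\tag{13}$$

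Let $\eta$ be given by Lemma 2.3 with $G=g'+\nu Q$, forcing term $v+\nu q$ and initial point $y$. It is a path driven by $v+\nu(q-Q\eta)$. Put $\psi(s)=\Psi(s,\eta(s))$ and write
$$\psi(s')-\psi(s)=\big[\Psi(s',\eta(s'))-\Psi(s,\eta(s'))\big]+\big[\Psi(s,\eta(s'))-\Psi(s,\eta(s))\big].$$
The right side is at most $M\int_s^{s'}(1+\|v\|+\|\dot\eta\|)$. So $\psi$ is the sum of an absolutely continuous function and a nonincreasing one. In particular, $\psi(s')-\psi(s)\le\int_s^{s'}\psi'$.

For bounded $p$, the integrand in (13) is Lipschitz in $p$ with constant $M(1+\|v\|)$. We estimate the first bracket by (13) and the second by (12), divide by $s'-s$, and let $s'\downarrow s$. By Lebesgue's differentiation theorem, almost everywhere
$$\psi'\le2\big\langle v+\nu(q-Q\eta)-g'(\eta)-\dot\eta,\ w-\eta\big\rangle-2\sigma\psi\le-2\sigma\psi .$$
The last inequality holds because the first vector belongs to $N_\Gamma(\eta)$ and $w\in\Gamma$.

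Hence $\psi$ is nonincreasing and $(1+2\sigma(s'-s))\psi(s')\le\psi(s)$. Iterating over fine partitions gives $\psi(s)\le\psi(0)e^{-2\sigma s}$, which proves (9).

**Step 3.** *The noise acts as a control.*

Fix an integer $T\ge1$ and $R,\varepsilon>0$. We show that the following hold for all large $t$, uniformly in $x\in H$.

(A) Let $E$ be an event determined by the $\xi_n$ with $n(t)\le n<n(t+T)$, and suppose $\mathbb P_{t,x}(E)\ge e^{-R/\tau(t)}$. Then there are an outcome in $E$ and a controlled orbit $z$ from $(t,x)$, of cost at most $R+\varepsilon$, such that $\|X(t+l)-z(l)\|\le\varepsilon$ for $l=0,\dots,T$.

(B) If $z$ is a controlled orbit from $(t,x)$ of cost at most $R$, then
$$\mathbb P_{t,x}\big(\|X(t+T)-z(T)\|\le\varepsilon\big)\ge e^{-(R+\varepsilon)/\tau(t)}.$$

For (A), let $\tilde{\mathbb P}=\mathbb P_{t,x}(\,\cdot\mid E)$. Consider the conditional law of $\xi_n$ given the past under $\tilde{\mathbb P}$. Let $\bar\xi_n$ be its mean and $\mathcal H_n$ its entropy relative to the standard Gaussian law. By Lemma 2.6(i), $\sum\tilde{\mathbb E}\mathcal H_n\le R/\tau(t)$. Lemma 2.6(ii), applied to $\|\xi_n\|^2/4$ and to $\langle\bar\xi_n,\xi_n\rangle$, gives
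$$\tilde{\mathbb E}\|\xi_n\|^2\le4\tilde{\mathbb E}\mathcal H_n+2m,\qquad\|\bar\xi_n\|^2\le2\mathcal H_n .$$

Let $z$ be the random controlled orbit with $v_n=\sqrt{2\tau_n/\alpha_n}\,\bar\xi_n$. Its expected cost is at most $R+o(1)$. Since $\xi_n-\bar\xi_n$ is conditionally centred,
$$\tilde{\mathbb E}\|x_{n+1}-z_{n+1}\|^2\le(1+L\alpha_n)^2\,\tilde{\mathbb E}\|x_n-z_n\|^2+2\alpha_n\tau_n(4\tilde{\mathbb E}\mathcal H_n+2m).$$
The last terms have sum $O(\sup_{n\ge n(t)}\alpha_n+\tau(t))$. So $\tilde{\mathbb E}\|X(t+l)-z(l)\|^2\to0$ for each $l\le T$. By Markov's inequality, the requirements of (A) hold together with $\tilde{\mathbb P}$-probability at least $\varepsilon/(R+\varepsilon)-o(1)>0$.

For (B), let $\tilde{\mathbb P}$ be obtained by shifting the mean of $\xi_n$ to $\sqrt{\alpha_n/(2\tau_n)}\,v_n$. Its relative entropy is at most $(R+o(1))/\tau(t)$. The same mean square recursion, now with last term at most $2m\alpha_n\tau_n$, shows that the event in (B) has $\tilde{\mathbb P}$-probability $1-o(1)$. Lemma 2.6(ii) gives (B).

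**Step 4.** *Returns to $\Sigma$ and transitions between its components.*

Put $U_i(\varrho)=\{x\in H:\operatorname{dist}(x,\Sigma_i)\le\varrho\}$. We prove three estimates.

*First, for all $\varrho,R>0$ there is an integer $T$ such that, for large $t$,*
$$\mathbb P\big(\operatorname{dist}(X(t+l),\Sigma)>\varrho\ \text{ for }l=0,\dots,T\big)\le e^{-R/\tau(t)}.\tag{14}$$

By (8), choose $\varrho_1$ with $\mathbb P(\|X(t)-p\|>\varrho_1)\le e^{-(R+1)/\tau(t)}$ for large $t$. Suppose that (14) fails for a given $T$ along a sequence $t^k\to\infty$. Then, for large $k$, there is $x^k$ with $\|x^k-p\|\le\varrho_1$ for which the event has $\mathbb P_{t^k,x^k}$-probability at least $e^{-(R+1)/\tau(t^k)}$.

Apply (A), with $\varepsilon$ tending slowly to $0$, and then Step 2. We obtain a path $\eta$ from $p$, of cost at most $(\sqrt{R+1}+M_0\varrho_1)^2$, with
$$\operatorname{dist}(\eta(l),\Sigma)\ge\varrho-\varrho_1e^{-\sigma l}\qquad(l=0,\dots,T).$$
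By Lemma 2.4(iii), this is impossible if $T$ is large.

*Second, for every Borel set $D\subset H$, every $\varrho>0$ and every integer $l\ge0$,*
$$\limsup_{t\to\infty}\tau(t)\log\sup_{x\in U_i(\varrho)}\mathbb P_{t,x}\big(X(t+l)\in D\big)\le-\Big(\sqrt{V_i(D,\varrho)}-M_0\varrho\Big)_+^2,\tag{15}$$
*where $V_i(D,\varrho)=\inf\{V(\Sigma_i,y):y\in\Gamma,\ \operatorname{dist}(y,D)\le\varrho\}$.*

Suppose the left side exceeds $-R$, where $R>0$. As $\Sigma_i$ is compact, we can choose corresponding $(t^k,x^k)$ with $\limsup\|x^k-y\|\le\varrho$ for some $y\in\Sigma_i$. By (A), (9) and (10), there is a path from $y$ of cost at most $(\sqrt R+M_0\varrho)^2$ with $\operatorname{dist}(\eta(l),D)\le\varrho$. This proves (15).

*Third, let $\delta>0$. There are $\varrho>0$ and integers $T^*,m_0$, depending only on $\delta$, $g$, $\Gamma$ and the basis, with the following properties. The sets $U_i=U_i(\varrho)$ are disjoint. For $m\ge m_0$, each fixed $l$, all large $t$, all $i,j$ and all $x\in U_i$,*
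$$\mathbb P_{t,x}\big(X(t+l)\in U_j\big)\le e^{-(V_{ij}-\delta)/\tau(t)},\tag{16}$$
$$\mathbb P_{t,x}\big(X(t+T^*)\in U_j\big)\ge e^{-(V_{ij}+\delta)/\tau(t)}.\tag{17}$$

For small $\varrho$ the sets are disjoint, and (16) follows from (15) and the Lipschitz property of $V$. We also take $\varrho$ so small that
$$\big(\sqrt{V_{ij}+\delta/4}+2M_0\varrho\big)^2<V_{ij}+\delta/2\qquad\text{for all }i,j.$$

Choose a finite $\varrho$-net in each $\Sigma_i$. For each net point $y\in\Sigma_i$ and each $j$, choose a path from $y$ to $\Sigma_j$ of cost less than $V_{ij}+\delta/4$. Resting at a stationary point costs nothing. So these finitely many paths may be given a common integer duration $T^*$ with $e^{-\sigma T^*}\le1/8$.

Approximate their controls in $L^2$ by continuous functions with values in some $H_{m_0}$, where $m_0\ge m_1$. By Lemma 2.3, for each pair $(y,j)$ we obtain a path $\eta^0$ from $y$, driven by such a function $v^0$, with
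$$\operatorname{cost}(\eta^0)<V_{ij}+\delta/4,\qquad\operatorname{dist}(\eta^0(T^*),\Sigma_j)<\varrho/4 .$$

Given $x\in U_i$, take a net point $y\in\Sigma_i$ with $\|x-y\|\le2\varrho$. Define a controlled orbit from $(t,x)$ by the feedback rule
$$v_n=v^0(s_n)+\nu Q\big(\eta^0(s_n)-z_n\big),\qquad s_n=(t_n-t)_+ .$$
These orbits and controls are uniformly bounded, by Gronwall's lemma.

Apply Step 2 to any sequence of such orbits with $t^k\to\infty$ and $(y,j)$ fixed. Along the resulting subsequence, $v^k\to v=v^0+\nu(Q\eta^0-q)$ strongly in $L^2$. The shadowing path $\eta$ is driven by $v^0+\nu Q(\eta^0-\eta)$, so $\eta=\eta^0$ by uniqueness in Lemma 2.3. By (9), the costs converge to $\frac14\int\|v\|^2<V_{ij}+\delta/2$, and $\limsup\operatorname{dist}(z^k(T^*),\Sigma_j)\le\varrho/2$.

Hence, for all large $t$ and all $x\in U_i$, the orbit has cost at most $V_{ij}+\delta/2$ and ends within $3\varrho/4$ of $\Sigma_j$. Now (B) gives (17).

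**Step 5.** *Under the hypothesis of (a), if $\delta$ is small enough and $m\ge m_0$, then $\pi_i(t)=\mathbb P(X(t)\in U_i)$ satisfies*
$$\limsup_{t\to\infty}\tau(t)\log\pi_i(t)\le-\theta g_i\qquad(i=1,\dots,N).\tag{18}$$

Choose $\delta>0$ such that $d^*+(3N+2)\delta<c$, and such that $2^N(6N+3)\delta\le(1-\theta)g_i$ whenever $g_i>0$.

Let $Y(t)$ be the index of the set $U_i$ visited most recently among the times $t,t-1,t-2,\dots$, and let $Y(t)=0$ if there has been no visit. For nonempty $J\subset\{1,\dots,N\}$, put $\Pi_J(t)=\mathbb P(Y(t)\in J)$ and
$$\mathrm{in}_J(t)=\mathbb P\big(Y(t-1)\notin J,\ Y(t)\in J\big),\qquad\mathrm{out}_J(t)=\mathbb P\big(Y(t-1)\in J,\ Y(t)\notin J\big).$$
Then
$$\Pi_J(t)-\Pi_J(t-1)=\mathrm{in}_J(t)-\mathrm{out}_J(t).\tag{19}$$

Let $e_J=g_J+\limsup_{t\to\infty}\tau(t)\log\Pi_J(t)$. If $J$ contains an optimal index, then $e_J\le0$. We claim that for every other $J$ there is a set $J'$ with
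$$d(J')>d(J),\qquad e_J\le e_{J'}+(6N+3)\delta.\tag{20}$$
Iterating (20) at most $2^N$ times leads to a set containing an optimal index. Thus $e_J\le2^N(6N+3)\delta$ for all $J$. Since $\pi_i\le\Pi_{\{i\}}$, this implies (18).

To prove (20), put $a=d(J)+(3N+2)\delta$. By Lemma 2.5(i), $0<a<c$. Let $\Delta=e^{a/\tau(t)}$. For a function $F$ with values in $[0,1]$, define
$$\overline F=\frac1\Delta\sum_{k\in\mathbb Z,\ |k|\le t/2}e^{-|k|/\Delta}F(t+k).$$
For fixed $l$ and large $t$,
$$\overline{F(\cdot+l)}\le e^{|l|/\Delta}\,\overline F+|l|e^{-t/(3\Delta)}.\tag{21}$$

Let $t\to\infty$ along a sequence that realizes $e_J$. Write $[Z]=\lim\tau(t)\log Z$, passing to a subsequence so that the finitely many limits below exist in $[-\infty,\infty)$. Since $a<c$, the last term of (21) has exponent $-\infty$. Put $b_i=g_i+[\overline{\pi_i}]$ and $b=\max_ib_i$.

For every nonempty $J'$,
$$[\overline{\Pi_{J'}}]\le b-g_{J'}.\tag{22}$$
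If $J'$ is a proper subset of $\{1,\dots,N\}$, then also
$$[\overline{\mathrm{in}_{J'}}]\le\max_{j\notin J'}b_j-\Lambda(J')+\delta,\qquad[\overline{\mathrm{out}_{J'}}]\ge\min_{i\in J'}b_i-\Lambda(J')-\delta.\tag{23}$$

To see this, fix $R$ and take $T$ from (14). Outside the exceptional event of (14), $Y(s)=i$ implies $X(s-l)\in U_i$ for some $0\le l\le T$. Likewise, an entry into $J'$ at time $s$ implies $X(s-l)\in U_j$ and $X(s)\in U_i$ for some $1\le l\le T+1$, $j\notin J'$ and $i\in J'$. We use the Markov property, (16), (21) and $g_j+V_{ji}=\Lambda_{ij}$, and then let $R\to\infty$. This gives (22) and the first part of (23). The second part follows from (17), (21) and
$$\mathbb P\big(X(s)\in U_i,\ X(s+T^*)\in U_j\big)\le\sum_{l=1}^{T^*}\mathrm{out}_{J'}(s+l)\qquad(i\in J',\ j\notin J').$$

Since $\Pi_{\{1,\dots,N\}}\to1$, (22) shows that $b$ is finite. List the $b_i$ in decreasing order and cut the list at the first gap larger than $3\delta$, if there is one. The indices before the cut form a set $J'$ with
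$$b':=\min_{i\in J'}b_i\ge b-3N\delta,\qquad b_j<b'-3\delta\quad(j\notin J').\tag{24}$$

If $J'$ contains all indices, then $d(J')=\infty>d(J)$. Otherwise, (19) and (21) give
$$\overline{\mathrm{out}_{J'}}\le\overline{\mathrm{in}_{J'}}+\frac2\Delta\,\overline{\Pi_{J'}}+e^{-t/(3\Delta)}.$$
By (23) and (24), the inflow has a strictly smaller exponent than the outflow. Hence $b'-\Lambda(J')-\delta\le-a+b-g_{J'}$, and so
$$d(J')\ge a-(3N+1)\delta>d(J).$$

Take $i\in J'$ with $g_i=g_{J'}$. From $\pi_i\le\Pi_{J'}$ we get $b_i\le e_{J'}$. Therefore $b\le e_{J'}+3N\delta$.

Finally, (19) gives $\Pi_J(t)\le\Pi_J(t-k)+\sum_{0\le l<k}\mathrm{in}_J(t-l)$. Averaging over the integers $k\in[0,\Delta]$, we find
$$\Pi_J(t)\le3\big(\overline{\Pi_J}+\Delta\,\overline{\mathrm{in}_J}\big).$$
By (22) and (23),
$$e_J\le\max\{b,\ a+b-d(J)+\delta\}=b+(3N+3)\delta .$$
This proves (20), and hence (18).

**Step 6.** *Proof of (a) and (b).*

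For a Borel set $D\subset H$, put
$$g_D=\lim_{\varrho'\downarrow0}\ \inf\{g(y):y\in\Gamma,\ \operatorname{dist}(y,D)\le\varrho'\}\in[0,\infty].$$
Let $0<\varrho'\le\varrho$ and $R>0$. By (14), there is $T$ such that, for large $t$,
$$\mathbb P(X(t)\in D)\le e^{-R/\tau(t-T)}+\sum_{l=0}^T\sum_{i=1}^N\pi_i(t-l)\sup_{x\in U_i(\varrho')}\mathbb P_{t-l,x}\big(X(t)\in D\big).$$
Apply (15), (18) and the inequality $V(\Sigma_i,y)\ge g(y)-g_i$. Letting $R\to\infty$ and then $\varrho'\to0$, we obtain
$$\limsup_{t\to\infty}\tau(t)\log\mathbb P(X(t)\in D)\le\max_i\big(-\theta g_i-(g_D-g_i)_+\big)\le-\theta g_D .$$

For the set in (4), $g_D>0$ by Lemma 2.1(ii). For the set in (5), $g_D\ge\varepsilon$, because $g$ is coercive and uniformly continuous on bounded sets. For the set in (6), $g_D=\infty$. This proves (a).

Under the hypotheses of (b), the estimates (4) and (8) and the Cauchy–Schwarz inequality give, for large $n$,
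$$\mathbb E(\|x_n-x^*\|-\varepsilon)_+\le(\log t_n)^{-2}.$$
So $\sum_n\alpha_nt_{n+1}^{-1}(\|x_n-x^*\|-\varepsilon)_+<\infty$ almost surely. By Kronecker's lemma,
$$\limsup_{n\to\infty}\ t_{n+1}^{-1}\sum_{k\le n}\alpha_k\|x_k-x^*\|\le\varepsilon\quad\text{almost surely}.$$
Letting $\varepsilon\to0$ along a sequence proves (b).

**Step 7.** *Proof of (c).*

Take $J_0$, $i_0$ and $\Lambda^*$ from Lemma 2.5(ii). Choose $\Lambda'<\Lambda^*$ such that $\Lambda'\ge g_{i_0}+c$ and $\Lambda'\ge\Lambda(J)$ for all nonempty $J\subset J_0\setminus\{i_0\}$. Choose $\delta>0$ with
$$2\kappa_0:=\Lambda^*-\Lambda'-(3N+2)\delta>0.$$
Let $\varrho$, $T^*$ and $m_0$ be given by Step 4, and define $Y$ as in Step 5. In this step all times are integers.

By (14) and (17), there is a constant $R_0$ such that
$$\mathbb P(X(s_0)\in U_{i_0})\ge e^{-R_0/\tau(s_0)}$$
for arbitrarily large $s_0$. For such an $s_0$, let $\mathbb P'$ be the law conditioned on this event. For $t\ge s_0$ we have $\mathbb P'\le e^{R_0/\tau(t)}\mathbb P$. So (14), with arbitrary $R$, also holds under $\mathbb P'$, uniformly for $t\ge s_0$ and large $s_0$.

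Let $\zeta$ be the first time after $s_0$ at which $X$ lies in $\bigcup_{j\notin J_0}U_j$. Consider any sequence of pairs $(s_0,t)$ with $t\ge s_0\to\infty$. For $i\in J_0$, put
$$O_i=1+\sum_{t\le s<2t}\mathbb P'\big(X(s)\in U_i,\ \zeta>s\big),\qquad b_i=g_i+[O_i],$$
passing to a subsequence as before. Enlarging the range of summation by a bounded number of times $s\ge s_0$ changes $O_i$ by at most a bounded factor. Since $[t]\le c$, we have $b_{i_0}\le\Lambda'$.

Let $b=\max_{J_0}b_i$, and choose $J'\subset J_0$ as in (24), using only the indices in $J_0$. We claim that
$$b\le\Lambda'+(3N+1)\delta .\tag{25}$$
This is clear if $i_0\in J'$, so suppose that $i_0\notin J'$.

Count the exits of $Y$ from $J'$, and its entries into $J'$, at times $s\le\zeta$ in $(t,2t+T^*]$. Exits and entries alternate, so there is at most one more exit than there are entries.

Let $i\in J'$ and $j\notin J'$. If $X(s)\in U_i$, $\zeta>s$ and $X(s+T^*)\in U_j$, then an exit occurs in $(s,s+T^*]$, no later than $\zeta$. By (17), the expected number of exits is therefore at least
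$$(O_i-1)\,e^{-(V_{ij}+\delta+o(1))/\tau(t)}/T^* .$$
If $b'-\Lambda(J')-\delta>0$, its exponent is thus at least this positive number.

Every counted entry comes from $J_0\setminus J'$. By (14), (16) and (24), as in the proof of (23), the expected number of entries has exponent at most $b'-\Lambda(J')-2\delta$. The exceptional events of (14) contribute an exponent of at most $c-R$, with $R$ arbitrary, and can be ignored.

These bounds contradict the alternation unless $b'\le\Lambda(J')+\delta$. Since $\Lambda(J')\le\Lambda'$, this proves (25).

Applying (14) and (16) once more, now to the last visit before $\zeta$, we get
$$\big[\mathbb P'(t<\zeta\le2t)\big]\le b-\Lambda(J_0)+\delta\le-2\kappa_0 .$$
The sequence of pairs was arbitrary. Hence, if $s_0$ is large enough, then for all $t\ge s_0$,
$$\mathbb P'(t<\zeta\le2t)\le e^{-\kappa_0/\tau(t)}\le t^{-\kappa_0/d^*}.$$
Summing over $t=2^ks_0$ gives $\mathbb P'(\zeta<\infty)\le\frac12$ for large $s_0$.

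The set $J_0$ contains no optimal index. So, with positive probability, $\operatorname{dist}(X(s),\Gamma^*)>\varrho$ for all integers $s\ge s_0$. This proves (c).

In Steps 5 and 7, the number $\delta$ depends only on $g$, $\Gamma$, $c$ and $\theta$, so $m_0$ has the stated dependence. If $H$ is finite-dimensional, all $m\ge\dim H$ give the same algorithm, and we may let $\theta\to1$. The theorem is proved. $\square$

**Corollary 3.1.** *Let $H=\mathbb R^d$ and $m=d$. Assume (i) and (iii) of Theorem 3.1, let $f$ be Lipschitz, and assume (G2). Take $\tau(t)=(\log(1+t))^{-1/2}$. Then, for Lebesgue almost every $u$, problem OP1 has a unique solution $x^*$, and for every $x_1$,*
$$x_n\to x^*\ \text{ in probability},\qquad\frac{\sum_{k\le n}\alpha_kx_k}{\sum_{k\le n}\alpha_k}\to x^*\ \text{ almost surely}.$$

**Proof.** Condition (G1) is automatic, and Lemma 2.2 gives (G3) and uniqueness. The function $\tau$ satisfies (iv), $\tau(t)\log t\to\infty$ and $\tau(t)\log\log t\to0$. Apply Theorem 3.1(a) and (b). $\square$

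**Corollary 3.2.** *Let $H=\mathbb R^d$ and $m=d$. Assume (i) and (iii) of Theorem 3.1, let $f$ be Lipschitz, and assume (G2). Suppose that $g$ and the set $\Gamma$ are semialgebraic, and take $\tau(t)=c/\log(1+t)$. If $c>d^*$, then $\operatorname{dist}(x_n,\Gamma^*)\to0$ in probability, and for every $\varepsilon>0$,*
$$\mathbb P\big(g(x_n)\ge g^*+\varepsilon\big)\le t_n^{-\varepsilon/c+o(1)}.$$
*If $0<c<d^*$, this convergence fails for every starting point.*

**Proof.** The set $\Sigma$ is compact and semialgebraic. It therefore has finitely many components, each connected by semialgebraic curves [28]. Such curves have piecewise monotone coordinates, so they are rectifiable. Thus (G3) holds and Theorem 3.1 applies. $\square$

**Remark 3.1.** Taking all $T_i=I$ gives global minimization over $\Omega$. Taking $S_r=I$, and letting $T_i$ be the projection onto a closed convex set $C_i$, gives global minimization over $\bigcap_iC_i$. These are the problems OP2 and OP of [1]. If $\Gamma$ lies in a known ball, (G2) can be arranged without changing the problem, by adding to $g$ a large multiple of the squared distance to that ball.

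**Remark 3.2.** The theorem does not decide the borderline case $c=d^*$, and it makes no assertion when (G3) fails. In infinite dimension the proof gives no explicit value of $m_0$. The estimates (4)–(6) are asymptotic, and the time at which they take effect may depend on the operators.
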